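\documentclass[review]{elsarticle}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\trace}{trace}
\DeclareMathOperator{\diag}{diag}
\newcommand{\Ah}{\hat A}
\newcommand{\Bh}{\hat B}
\newcommand{\Ch}{\hat C}
\newcommand{\Mh}{\hat M}
\newcommand{\Vh}{\hat V}
\newcommand{\Wh}{\hat W}
\newcommand{\Xh}{\hat X}
\newcommand{\Ph}{\hat P_\tau}
\newcommand{\Pt}{\tilde P_\tau}

\begin{document}
\begin{frontmatter}
\title{A Sharp Order Threshold for Petrov--Galerkin Projection in Time-limited $\mathcal H_2$-optimal Reduction of Linear Systems with Quadratic Outputs}
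\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A reduced model of a linear system with quadratic outputs must satisfy four conditions to be locally optimal in the time-limited $\mathcal H_2$ norm. Zulfiqar, Xiao, Song, Uddin and Sreeram derived these conditions and argued that Petrov--Galerkin projection can in general meet only three of them.

We show that, under an explicit rank condition, all four together are equivalent to a Petrov--Galerkin fixed-point equation. Let $N$ and $n$ be the full and reduced orders, with no stability constraint on the reduced model. For every controllable system with $m$ independent inputs and $N\ge n+m+\min(m,n)$, the infimum of the error over projections equals its minimum over all reduced models, whatever the outputs are. This threshold is sharp: for each smaller $N>\max(m,n)$, equality fails on an open set of stable systems with $N$ outputs. If $N\ge(m+1)n+2m$, a projection attains the minimum exactly for almost every state equation. We also give an iteration that decreases the error at each step and whose steps are projections under the rank condition. Unless the spectral radius of its iterates tends to infinity, it converges to a model satisfying all four conditions.
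\end{abstract}
\end{frontmatter}

\section{Introduction}
Energies, variances and quadratic costs of a linear process are quadratic functions of its state. Observing them leads to the linear quadratic output (LQO) system
\[
H:\quad \dot x=Ax+Bu,\qquad y=Cx+\begin{bmatrix}x^TM_1x&\cdots&x^TM_px\end{bmatrix}^T,
\]
where $A\in\mathbb R^{N\times N}$, $B\in\mathbb R^{N\times m}$, $C\in\mathbb R^{p\times N}$, and the $M_i$ are symmetric without loss of generality. When $N$ is large, $H$ is replaced by a reduced-order model (ROM) $\hat H=(\Ah,\Bh,\Ch,\Mh_1,\dots,\Mh_p)$ of the same form and of order $n$, $1\le n<N$. We call $\hat H$ a \emph{(Petrov--Galerkin) projection} of $H$ if there are $V,W\in\mathbb R^{N\times n}$ with
\begin{equation}\label{PG}
W^TV=I,\quad \Ah=W^TAV,\quad \Bh=W^TB,\quad \Ch=CV,\quad \Mh_i=V^TM_iV.
\end{equation}
Neither $A$ nor $\Ah$ is required to be Hurwitz. Since the Hurwitz matrices form an open set, our results on local optima also cover local optima among stable ROMs.

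On the infinite horizon, $\mathcal H_2$-optimal ROMs of linear systems are projections \cite{Wilson,HB}. This fact underlies the iterative rational Krylov algorithm (IRKA) \cite{GAB}. Reiter et al.\ extended the theory to LQO systems in Gramian form \cite{R1} and in interpolatory form \cite{R2}. Later work treats Riemannian optimization \cite{WL} and bilinear state equations \cite{FGP}, again on the infinite horizon.

For linear systems on a finite interval $[0,\tau]$, optimality conditions were obtained in \cite{GR,SG,DKM}. The projection method of \cite{GR} satisfies them only approximately. The methods of \cite{SG,DKM}, and the discrete-time method of \cite{SS}, optimize the parameters of the ROM directly. It is argued in \cite{ZSD} that projection is inherently unable to satisfy all the conditions. The work closest to ours is that of Zulfiqar et al.\ \cite{Z}. They derive four necessary conditions for LQO systems, reach the same negative conclusion, and design a projection algorithm for three of the four.

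A separate line of work asks which linear ROMs are projections. For a minimal single-input single-output system, every ROM of lower degree is one \cite{GVV}. The multivariable case is studied in \cite{Halevi,GV}. No such statement holds for LQO systems, because $M_1\succeq0$ forces $\Mh_1\succeq0$ in \eqref{PG}. Our results instead use optimality, and the resulting threshold does not depend on the number of outputs.

This paper makes three contributions. First, it strengthens the main theorem of \cite{Z}. An optimal ROM exists, and under a rank condition the four conditions hold if and only if the ROM reproduces itself under an explicit projection (Theorem~\ref{th1}). Second, it shows that $N=n+m+\min(m,n)$ is the exact order from which projection loses nothing, in the sense of the infimum, for all controllable systems with $\rank B=m$. For $N\ge(m+1)n+2m$ and almost every $(A,B)$, the rank condition holds for all controllable ROMs (Theorem~\ref{th2}). The obstruction found in \cite{ZSD,Z} is then due to their choice of $W$. Third, it gives a monotone iteration that converges to a solution of all four conditions unless the spectral radius of $\Ah$ tends to infinity (Theorem~\ref{th3}).

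\section{Literature Review}
This section recalls the results of \cite{Z} in integral form. Integrals without limits are over $[0,\tau]$, and matrices carry the Frobenius norm and inner product.

\subsection{Time-limited Optimality Conditions \cite{Z}}
Put $X(t)=e^{At}B$, $\Xh(t)=e^{\Ah t}\Bh$, $B_\tau=X(\tau)$ and $\Bh_\tau=\Xh(\tau)$. The squared error $J=\|H-\hat H\|^2_{\mathcal H_{2,\tau}}$ is
\[
J=\int\|CX-\Ch\Xh\|^2dt+\sum_{i=1}^p\iint\|X(s)^TM_iX(t)-\Xh(s)^T\Mh_i\Xh(t)\|^2ds\,dt.
\]
Define
\begin{align*}
\Pt&=\int X\Xh^Tdt,&\tilde K&=C^T\Ch+2\sum_iM_i\Pt\Mh_i,&\tilde T_\tau&=\int e^{A^Tt}\tilde Ke^{\Ah t}dt,\\
\Ph&=\int\Xh\Xh^Tdt,&\hat K&=\Ch^T\Ch+2\sum_i\Mh_i\Ph\Mh_i,&\hat T_\tau&=\int e^{\Ah^Tt}\hat Ke^{\Ah t}dt.
\end{align*}
In the notation of \cite{Z}, $\tilde T_\tau=\tilde Y_\tau+2\tilde Z_\tau$ and $\hat T_\tau=\hat Y_\tau+2\hat Z_\tau$. Theorem~3.4 of \cite{Z} states that, for Hurwitz $A$ and $\Ah$, a local minimum of $J$ satisfies
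\begin{align}
G_A&:=\hat T_\tau\Ph-\tilde T_\tau^T\Pt+L_\tau=0,\label{opA}\\
G_{M_i}&:=\Ph\Mh_i\Ph-\Pt^TM_i\Pt=0,\label{opM}\\
G_B&:=\hat T_\tau\Bh-\tilde T_\tau^TB=0,\label{opB}\\
G_C&:=\Ch\Ph-C\Pt=0.\label{opC}
\end{align}
Here $L_\tau$ is the remainder that makes $G_A$ half the gradient of $J$ with respect to $\Ah$. We take this property as the definition of $G_A$. In \cite{Z}, $L_\tau$ is expressed through infinite-horizon Gramians and a Fr\'echet derivative.

\subsection{The Near-optimal Iteration TLHNOIA \cite{Z}}
Conditions \eqref{opM}--\eqref{opC} suggest the choice $V=\Pt\Ph^{-1}$ and $W=\tilde T_\tau\hat T_\tau^{-1}$. TLHNOIA bi-orthogonalizes these matrices, projects, and repeats. If they satisfy $W^TV=I$, then $G_A=L_\tau$, which is generally nonzero. This is the basis of the negative conclusion in \cite{Z}. No convergence guarantee is given there.

\section{Main Work}
We first compute the gradients and the effect of the test matrix $W$ on a projection. We then state the optimality conditions in projection form, determine when projection reaches the optimum, and give the algorithm.

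\subsection{Gradients of the Error}
\begin{proposition}\label{grad}
For arbitrary $A$ and $\Ah$, the gradients of $J$ with respect to $\Ah,\Mh_i,\Bh,\Ch$ are $2G_A,2G_{M_i},2G_B,2G_C$. Moreover, $G_A=\int\Lambda\Xh^Tdt$ and $G_B=\Lambda(0)$, where
\[
\Lambda(s)=\int_s^\tau e^{\Ah^T(t-s)}\big(\hat K\Xh(t)-\tilde K^TX(t)\big)dt.
\]
\end{proposition}
\begin{proof}
Expanding the squares gives
\begin{align}
J=\|H\|^2_{\mathcal H_{2,\tau}}&+\trace\big(\Ch\Ph\Ch^T-2C\Pt\Ch^T\big)\nonumber\\
&+\sum_i\trace\big(\Ph\Mh_i\Ph\Mh_i-2\Pt^TM_i\Pt\Mh_i\big).\label{J}
\end{align}
This yields the gradients in $\Ch$ and $\Mh_i$. A variation of $(\Ah,\Bh)$ gives
\[
\delta J=\langle\hat K,\delta\Ph\rangle-2\langle\tilde K,\delta\Pt\rangle=2\int\langle\hat K\Xh-\tilde K^TX,\delta\Xh\rangle dt,
\]
where $\delta\Xh(t)=e^{\Ah t}\delta\Bh+\int_0^te^{\Ah(t-s)}\delta\Ah\,\Xh(s)ds$. Interchanging the integrals gives $\delta J=2\langle\Lambda(0),\delta\Bh\rangle+2\langle\int\Lambda\Xh^Tdt,\delta\Ah\rangle$. Finally, $\Lambda(0)=\hat T_\tau\Bh-\tilde T_\tau^TB$.
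\end{proof}

\subsection{Endpoint Residuals}
A ROM is called \emph{controllable} if $(\Ah,\Bh)$ is controllable, that is, if $\Ph$ is invertible. For such a ROM, put
\[
\Vh=\Pt\Ph^{-1},\qquad R(t)=X(t)-\Vh\Xh(t),\qquad R_0=R(0),\qquad R_\tau=R(\tau).
\]
Conditions \eqref{opM} and \eqref{opC} then read
\begin{equation}\label{out}
\Ch=C\Vh,\qquad \Mh_i=\Vh^TM_i\Vh.
\end{equation}
Since $J$ is convex in the output matrices, \eqref{out} gives the best outputs for the pair $(\Ah,\Bh)$. We denote the resulting value of $J$ by $\varphi(\Ah,\Bh)$. On controllable pairs, $\varphi$ is real analytic and invariant under similarity.

\begin{proposition}\label{res}
Every controllable ROM satisfies
\begin{equation}\label{defect}
B-\Vh\Bh=R_0,\qquad A\Vh-\Vh\Ah=(R_\tau\Bh_\tau^T-R_0\Bh^T)\Ph^{-1}.
\end{equation}
Hence, if $W^T[\Vh\ \ R_0\ \ R_\tau]=[I\ \ \Delta_0\ \ \Delta_\tau]$, then
\begin{equation}\label{step}
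W^TA\Vh=\Ah+(\Delta_\tau\Bh_\tau^T-\Delta_0\Bh^T)\Ph^{-1},\qquad W^TB=\Bh+\Delta_0.
\end{equation}
\end{proposition}
\begin{proof}
We have $\int R\Xh^Tdt=0$ and
\[
\tfrac{d}{dt}(R\Xh^T)=AR\Xh^T+R\Xh^T\Ah^T+(A\Vh-\Vh\Ah)\Xh\Xh^T.
\]
Integration gives \eqref{defect}, and multiplication by $W^T$ gives \eqref{step}.
\end{proof}

The role of the block $[B\ \ B_\tau]$ in time-limited Sylvester equations is known from \cite{GR,ZSD2}. Here we use it to choose $W$.

\begin{definition}
A ROM, or its pair $(\Ah,\Bh)$, is \emph{regular} if
\[
\rank[\Pt\ \ B\ \ B_\tau]=n+2m.
\]
\end{definition}
A regular ROM is controllable, because $\Xh^T\xi\equiv0$ implies $\Pt\xi=0$. Its matrix $\Theta=[\Vh\ \ R_0\ \ R_\tau]$ has full column rank. Thus $\Delta_0$ and $\Delta_\tau$ in \eqref{step} can be prescribed freely, for example by $W^T=[I\ \ \Delta_0\ \ \Delta_\tau]\Theta^\dagger$ with $\Theta^\dagger=(\Theta^T\Theta)^{-1}\Theta^T$.

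\subsection{Optimality Conditions}
For a controllable ROM, define the $n\times m$ matrices
\[
\Gamma_0=G_B-G_A\Ph^{-1}\Bh,\qquad \Gamma_\tau=G_A\Ph^{-1}\Bh_\tau.
\]
By Proposition~\ref{grad}, replacing $(\Ah,\Bh)$ by the right-hand sides of \eqref{step} changes $J$, to first order, by
\begin{equation}\label{dJ}
2\langle\Gamma_0,\Delta_0\rangle+2\langle\Gamma_\tau,\Delta_\tau\rangle.
\end{equation}
The test matrix can change $\Ah$ only by a matrix of rank at most $2m$. Part (c) below shows that these variations nevertheless detect the whole gradient.

\begin{theorem}\label{th1}
Let $H$ be any LQO system and let $0<\tau<\infty$.
\begin{enumerate}
\item[(a)] The minimum of $J$ over all ROMs of order $n$ is attained by a controllable ROM.
\item[(b)] Every local minimum of $J$ satisfies \eqref{opA}--\eqref{opC}.
\item[(c)] A controllable ROM satisfies \eqref{opA}--\eqref{opC} if and only if \eqref{out} holds and $\Gamma_0=\Gamma_\tau=0$.
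\item[(d)] Let $\hat H$ be regular, let $\Omega\in\mathbb R^{n\times n}$ be invertible, and let $\Wh$ be any solution of
\begin{equation}\label{W}
\Wh^T[\Vh\ \ R_0\ \ R_\tau]=[I\ \ {-\Omega\Gamma_0}\ \ {-\Omega\Gamma_\tau}].
\end{equation}
Then $\hat H$ satisfies all four conditions \eqref{opA}--\eqref{opC} if and only if it equals the projection of $H$ by $(\Vh,\Wh)$. In that case \eqref{W} reduces to
\begin{equation}\label{W0}
\Wh^T[\Pt\ \ B\ \ B_\tau]=[\Ph\ \ \Bh\ \ \Bh_\tau].
\end{equation}
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix A.
\end{proof}

Part (b) is the theorem of \cite{Z} without its stability assumptions, which is a routine extension. Parts (a), (c) and (d) are the additions. Local optimality itself can also be decided within the class of projections.

\begin{corollary}
Let $\hat H$ be regular and satisfy \eqref{out}, and put $\Wh^T=[I\ \ 0\ \ 0]\Theta^\dagger$. Then $\hat H$ is a local minimum of $J$ among all ROMs if and only if $(\Vh,\Wh)$ locally minimizes the error of \eqref{PG} among pairs with $W^TV=I$.
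\end{corollary}
\begin{proof}
By \eqref{step}, $(\Vh,\Wh)$ produces $\hat H$. Necessity therefore follows from the continuity of \eqref{PG}. Conversely, a ROM $\hat H'$ close to $\hat H$ is regular, and its matrices $(\Vh',\Wh')$ are close to $(\Vh,\Wh)$. They produce the pair $(\Ah',\Bh')$ with its best outputs. Hence $J(\hat H')\ge\varphi(\Ah',\Bh')\ge J(\hat H)$.
\end{proof}

\subsection{Comparison of Projections with Arbitrary ROMs}
On the infinite horizon the term $R_\tau$ is absent from \eqref{defect}. The equations $W^T\Vh=I$ and $W^TB=\Bh$ then already imply $W^TA\Vh=\Ah$. On a finite horizon, $W$ must also annihilate $R_\tau\Bh_\tau^T$, and $\tilde T_\tau\hat T_\tau^{-1}$ need not do so. However, \eqref{opB} determines only the product $W^TB$, so $W$ has further freedom. The identity $W^TB_\tau=\Bh_\tau$ appears in \cite[Theorem~3.5]{Z} as a hypothesis that generally fails. In \eqref{W0} it is imposed by construction.

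The next theorem says how large $N$ must be for this freedom to suffice. Let $e_n$ be the least value of $\|H-\hat H\|_{\mathcal H_{2,\tau}}$ over ROMs of order $n$, with $e_0=\|H\|_{\mathcal H_{2,\tau}}$. Let $e_n^{PG}$ be the infimum over projections of order $n$.

\begin{theorem}\label{th2}
Fix $m,n\ge1$ and $0<\tau<\infty$.
\begin{enumerate}
\item[(a)] Let $N\ge n+m+\min(m,n)$, let $(A,B)$ be controllable, and let $\rank B=m$. For any $p$, $C$ and $M_i$, every controllable ROM satisfying \eqref{out} is a limit of projections of $H$. In particular, this holds for every controllable local minimum of $J$, and $e_n^{PG}=e_n$.
\item[(b)] Let $\max(m,n)<N<n+m+\min(m,n)$ and $p=N$. Then $e_n^{PG}>e_n$ on a nonempty open set of LQO systems with $A$ Hurwitz, $(A,B)$ controllable and $\rank B=m$.
\item[(c)] Let $N\ge(m+1)n+2m$. For Lebesgue-almost every $(A,B)$, every controllable pair of order $n$ is regular. For such $(A,B)$ and any $p$, $C$ and $M_i$, every controllable solution of \eqref{opA}--\eqref{opC} is exactly a projection, and $e_n$ is attained by a projection.
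\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix B.
\end{proof}

\begin{remark}
The limit in (a) and the exceptional set in (c) are needed for arbitrarily large $N$. Take $m=n=1$, $\tau=\pi$, $C=I$, $M_i=0$, $N$ even, and a controllable pair whose eigenvalues are $-1\pm(2j-1)\mathrm i$, $1\le j\le N/2$. Then $B_\tau=-e^{-\pi}B$. Since $e_1<e_0$, an optimal ROM has $\Bh\ne0$, and
\[
R_\tau+e^{-\pi}R_0=-(e^{\Ah\pi}+e^{-\pi})\Bh\,\Vh.
\]
If this ROM were a projection by $(V,W)$, then $V=\Ch=\Vh$, and \eqref{defect} would give $W^TR_0=W^TR_\tau=0$. This contradicts $W^T\Vh=1$.
\end{remark}

\subsection{Algorithm}
Theorem~\ref{th1}(d) leads to Algorithm~\ref{alg}. It keeps the trial matrix of TLHNOIA and replaces the test matrix. The use of a line search within a projection iteration follows the infinite-horizon work \cite{MBDG}.

\begin{algorithm}
\caption{Endpoint-corrected projection iteration}\label{alg}
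\textbf{Input:} $H$; $\tau$; a controllable pair $(\Ah,\Bh)$; a constant $\eta>0$.
\begin{algorithmic}[1]
\LOOP
\STATE With $T=\Ph^{-1/2}$, replace $(\Ah,\Bh)$ by $(T\Ah T^{-1},T\Bh)$, so that $\Ph=I$.
\STATE Set $\Vh=\Pt$, $\Ch=C\Vh$ and $\Mh_i=\Vh^TM_i\Vh$. This ROM $\hat H$ is the current iterate.
\STATE Compute $\Gamma=[\Gamma_0\ \ \Gamma_\tau]$ and $\Omega=(\hat T_\tau+\eta I)^{-1}$. Stop if $\Gamma=0$.
\STATE For $\alpha=1,\frac12,\frac14,\dots$, put $[\Delta_0\ \ \Delta_\tau]=-\alpha\Omega\Gamma$ and
\[
\hat H_+=(\Ah+\Delta_\tau\Bh_\tau^T-\Delta_0\Bh^T,\ \Bh+\Delta_0,\ \Ch,\ \Mh_1,\dots,\Mh_p).
\]
Accept the first controllable $\hat H_+$ with $J(\hat H_+)\le J(\hat H)-\frac\alpha2\langle\Gamma,\Omega\Gamma\rangle$.
\STATE Replace $(\Ah,\Bh)$ by the pair of $\hat H_+$.
\ENDLOOP
\end{algorithmic}
\end{algorithm}

If the iterate is regular, then $\hat H_+$ is the projection of $H$ by $(\Vh,\Wh)$, where $\Wh$ solves \eqref{W} with $\alpha\Omega$ in place of $\Omega$. For the pairs $(A,B)$ of Theorem~\ref{th2}(c), every step is therefore a projection. The following result does not need regularity.

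\begin{theorem}\label{th3}
For any $H$ and any controllable initial pair, Algorithm~\ref{alg} is well defined and strictly decreases $J$. If it stops, its last iterate satisfies \eqref{opA}--\eqref{opC}. Otherwise, either the spectral radius of $\Ah$ tends to infinity, or the whole sequence of iterates converges to a controllable ROM satisfying \eqref{opA}--\eqref{opC}. The first alternative is impossible if some iterate has $J<e_{n-1}^2$.
\end{theorem}
\begin{proof}
See Appendix C.
\end{proof}

\section{Computational Aspects}
Suppose that no eigenvalue of $-\Ah$ is an eigenvalue of $A$ or $\Ah$. Then
\begin{gather*}
A\Pt+\Pt\Ah^T+B\Bh^T-B_\tau\Bh_\tau^T=0,\\
A^T\tilde U+\tilde U\Ah+\tilde K=0,\qquad \Ah^T\hat U+\hat U\Ah+\hat K=0
\end{gather*}
determine $\Pt$, $\tilde U$ and $\hat U$. With $D=\hat U\Bh_\tau-\tilde U^TB_\tau$, we have
\[
\Lambda(t)=\hat U\Xh(t)-\tilde U^TX(t)-e^{\Ah^T(\tau-t)}D,
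\]
since both sides solve the same linear differential equation and vanish at $\tau$. Therefore
\begin{align*}
G_B&=\hat U\Bh-\tilde U^TB-e^{\Ah^T\tau}D,\\
G_A&=\hat U\Ph-\tilde U^T\Pt-\int e^{\Ah^T(\tau-t)}D\Bh^Te^{\Ah^Tt}dt.
\end{align*}
The last integral is a block of a matrix exponential of order $2n$ \cite{VL}.

An iteration thus needs one large sparse-dense Sylvester equation \cite{BKS} for $\tilde U$, and one for each trial value of $\alpha$. The constant in \eqref{J} cancels in the line search, and $\Wh$ need not be formed. The only action of $e^{A\tau}$ required is $B_\tau$, which is computed once. TLHNOIA also uses $Ce^{A\tau}$ and $M_ie^{A\tau}$.

\section{Illustrative Example}
This example is solved exactly. Let $\tau=\pi$, $n=1$, and
\[
A=\begin{bmatrix}0&1&0&0\\-1&0&0&0\\0&0&0&2\\0&0&-2&0\end{bmatrix},\quad
B=\begin{bmatrix}0\\1\\0\\1\end{bmatrix},\quad
C=\begin{bmatrix}2&0&0&-1\end{bmatrix},\quad M_1=C^TC.
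\]
Then $X(t)=(\sin t,\cos t,\sin2t,\cos2t)^T$. For $\Ah=\mu$ and $\Bh=1$, equation \eqref{J} gives $\varphi=\|H\|_{\mathcal H_{2,\tau}}^2-g-g^2$, where
\[
g(\mu)=\frac{(C\Pt)^2}{\Ph}=8\mu\coth\frac{\pi\mu}2\left[\frac1{1+\mu^2}-\frac{\mu\tanh(\pi\mu/2)}{2(\mu^2+4)}\right]^2.
\]
The two fractions in the bracket are nonnegative, and $y\coth y\le1+y^2/3$. Hence, for $\mu\ne0$,
\[
g(\mu)\le\max\left\{\frac{16}\pi\,\frac{1+\pi^2\mu^2/12}{(1+\mu^2)^2},\ \frac{2|\mu|^3}{(\mu^2+4)^2}\right\}<\frac{16}\pi=g(0).
\]
Up to similarity, the unique global optimum is $(\Ah,\Bh,\Ch,\Mh_1)=(0,1,4/\pi,16/\pi^2)$. It is regular, since $\Pt=(2,0,0,0)^T$ and $B_\tau=(0,-1,0,1)^T$. By \eqref{W0}, it is the projection with
\[
\Vh=(2/\pi,0,0,0)^T,\qquad \Wh=(\pi/2,0,0,1)^T.
\]
In contrast, $\tilde T_\tau$ is a nonzero multiple of $w=\int e^{A^Tt}C^Te^{\mu t}dt=(0,4,0,0)^T$, and $w^T(A-\mu I)\Vh=-8/\pi\ne0$. So the optimum is not a fixed point of TLHNOIA.

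The same happens under the stability assumptions of \cite{Z}. Replace $A$ by $A-\epsilon I$. By Lemma~\ref{compact} below, the optimal $\mu$ tends to $0$ with $\epsilon$. Up to a term independent of $\mu$ and terms of order four,
\[
\log g=2\kappa(\mu-\epsilon)^2-\pi^2\mu^2/6,\qquad \kappa=\pi^2/8-1-\pi/16\approx0.037.
\]
The optimal pole is $\mu=-12\kappa\epsilon/(\pi^2-12\kappa)+O(\epsilon^2)$, which is negative for small $\epsilon>0$. Regularity and the inequality $w^T(A-\mu I)\Vh\ne0$ persist by continuity.

\section{Conclusion}
For regular ROMs, the four time-limited optimality conditions are equivalent to a Petrov--Galerkin fixed-point equation, which yields a monotone algorithm. For controllable systems with $\rank B=m$, projections approach the optimal error once $N\ge n+m+\min(m,n)$, and this threshold cannot be lowered. Exact attainment was proved for regular optima, and for almost every $(A,B)$ when $N\ge(m+1)n+2m$. We have not determined whether attainment is generic between the two bounds. The algorithm does not enforce stability, and it has not been tested on large-scale benchmarks.

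\section*{Appendix A}
This appendix proves Theorem~\ref{th1}. Part (a) rests on a compactness lemma. Its separation of bounded from unbounded exponents is the classical approach to best approximation by scalar exponential sums \cite{Kammler}.

\begin{lemma}\label{compact}
Let $\hat H_j$ be ROMs of order $n$ with $\Ph=I$ and $J(\hat H_j)\to J_*<\infty$. There are a ROM $\hat H_\infty$ of order $n$ with $J(\hat H_\infty)\le J_*$ and a subsequence along which one of the following holds.
\begin{enumerate}
\item[(i)] The matrices of $\hat H_j$ converge to those of $\hat H_\infty$.
\item[(ii)] The spectral radius of $\Ah_j$ tends to infinity, and $J_*\ge e_{n-1}^2$.
\end{enumerate}
\end{lemma}
\begin{proof}
The rows of $\Xh_j$ are orthonormal in $L^2$, so $\|\hat H_j\|_{\mathcal H_{2,\tau}}^2=\|\Ch_j\|^2+\sum_i\|\Mh_{i,j}\|^2$. This quantity is bounded. Pass to a subsequence along which the output matrices converge, $\Xh_j$ converges weakly in $L^2$ to some $X_\infty$, and each eigenvalue of $\Ah_j$ either converges or tends to infinity.

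Let $a_j$ be the monic polynomial, of degree $d$, whose roots are the convergent eigenvalues. Let $b_j(z)=\prod(1-z/\lambda)$, where $\lambda$ runs over the remaining ones. Both polynomials are real for large $j$. Coefficientwise, $a_j$ converges and $b_j\to1$. Put
\[
\Phi_j=b_j(d/dt)\Xh_j=b_j(\Ah_j)\Xh_j.
\]
Integration by parts shows that $\Phi_j\to X_\infty$ as distributions on $(0,\tau)$. By the Cayley--Hamilton theorem, $a_j(d/dt)\Phi_j=0$.

It follows that $\Phi_j\to X_\infty$ in $C^1[0,\tau]$. Indeed, if $d=0$, both vanish. Otherwise, the $d$ fundamental solutions of $a_j(d/dt)f=0$ converge in $C^1$ to independent functions. Pairing with smooth compactly supported functions dual to these limits shows that the coefficients of $\Phi_j$ in the fundamental system converge.

Since $\Ph=I$, we now obtain
\begin{align*}
b_j(\Ah_j)&=\int\Phi_j\Xh_j^Tdt\to\int X_\infty X_\infty^Tdt,\\
\Ah_jb_j(\Ah_j)&=\int\dot\Phi_j\Xh_j^Tdt\to A_\infty:=\int\dot X_\infty X_\infty^Tdt.
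\end{align*}
The weak limit of $\dot\Phi_j=\Ah_jb_j(\Ah_j)\Xh_j$ is $\dot X_\infty=A_\infty X_\infty$. Let $\hat H_\infty$ consist of $A_\infty$, $X_\infty(0)$ and the limiting output matrices. The kernels $\Ch_j\Xh_j(t)$ and $\Xh_j(s)^T\Mh_{i,j}\Xh_j(t)$ converge weakly to those of $\hat H_\infty$. For the second kernel, this follows from boundedness and testing against products $f_1(s)f_2(t)$. Weak lower semicontinuity gives $J(\hat H_\infty)\le J_*$.

If $d=n$, then $b_j=1$ and (i) holds. If $d<n$, every $b_j(\Ah_j)$ is singular, and so is $\int X_\infty X_\infty^Tdt$. Then $\hat H_\infty$ is uncontrollable and has the kernels of a ROM of order $n-1$. This gives (ii).
\end{proof}

\emph{Part (a).} Controllable ROMs are dense and $J$ is continuous. After similarity transformations, there is thus a minimizing sequence with $\Ph=I$. Lemma~\ref{compact} gives a minimizer. If it is uncontrollable, restrict it to its controllable subspace. Then append decoupled states with new distinct real eigenvalues, nonzero input rows and zero output weights. This gives a controllable ROM of order $n$ with the same kernels.

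\emph{Part (b).} This follows from Proposition~\ref{grad}.

\emph{Part (c).} Necessity is clear. For sufficiency, assume \eqref{out}, so that $G_C=0$ and $G_{M_i}=0$. The function $J$ is invariant under
\[
(\Ah,\Bh,\Ch,\Mh_i)\mapsto(T\Ah T^{-1},T\Bh,\Ch T^{-1},T^{-T}\Mh_iT^{-1}).
\]
Differentiating at $T=I$ gives the identity (compare \cite{DKM} for linear systems)
\begin{equation}\label{sim}
G_A\Ah^T-\Ah^TG_A+G_B\Bh^T=0.
\end{equation}
Put $\Xi=G_A\Ph^{-1}$. The equations $\Gamma_0=\Gamma_\tau=0$ say that $G_B=\Xi\Bh$ and $\Xi\Bh_\tau=0$. Substitute these into \eqref{sim} and use
\[
\Ph\Ah^T+\Bh\Bh^T=-\Ah\Ph+\Bh_\tau\Bh_\tau^T.
\]
The result is $(\Xi\Ah+\Ah^T\Xi)\Ph=0$. So $\ker\Xi$ is $\Ah$-invariant, and it contains the range of $\Bh_\tau$. The pair $(\Ah,\Bh_\tau)$ is controllable. Hence $\Xi=0$, and so $G_A=0$ and $G_B=0$.

\emph{Part (d).} If the four conditions hold, then \eqref{out} holds and $\Gamma_0=\Gamma_\tau=0$. Thus \eqref{W} becomes \eqref{W0}, and \eqref{step} shows that the projection equals $\hat H$.

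Conversely, suppose that the projection equals $\hat H$. Then \eqref{out} holds, and \eqref{step} gives $\Gamma_0=0$ and $\Gamma_\tau\Bh_\tau^T=0$. Since $\Gamma_\tau=\Xi\Bh_\tau$, we get $\Gamma_\tau\Gamma_\tau^T=\Gamma_\tau\Bh_\tau^T\Xi^T=0$. Part (c) now applies. \qed

\section*{Appendix B}
This appendix proves Theorem~\ref{th2}. Throughout, $k=\min(m,n)$.

\subsection*{Proof of part (a)}
Let $\hat H$ be controllable and satisfy \eqref{out}. The matrix $R_\tau\Bh_\tau^T\Ph^{-1}$ has rank at most $k$. Write it as $F_0D_0$ with $F_0\in\mathbb R^{N\times k}$ and $D_0\in\mathbb R^{k\times n}$. Put $V_0=\Vh$, $U_0=-\Bh^T\Ph^{-1}$ and $\Sigma_0=\Ah-\Bh U_0$. By \eqref{defect}, these matrices solve
\begin{equation}\label{syl}
AV-V\Sigma-BU=FD.
\end{equation}
We perturb this solution so that $[V\ \ B\ \ F]$ has full column rank.

First, one solution with this property exists. By controllability, the vectors $(A-\sigma I)^{-1}Bu$, with $u\in\mathbb R^m$ and real $\sigma$ outside the spectrum of $A$, span $\mathbb R^N$. Choose $n$ of them as the columns of $V_1$ so that $[V_1\ \ B]$ has full column rank. Collect the corresponding $\sigma$ and $u$ in a diagonal matrix $\Sigma_1$ and a matrix $U_1$. Since $N\ge n+m+k$, there is an $F_1$ for which $[V_1\ \ B\ \ F_1]$ has full column rank. With $D_1=0$, equation \eqref{syl} holds.

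Second, for every $\Sigma$, the linear map $\mathcal T_\Sigma(V,U)=AV-V\Sigma-BU$ is onto $\mathbb R^{N\times n}$. Indeed, a matrix $Y$ orthogonal to its range satisfies $A^TY=Y\Sigma^T$ and $B^TY=0$. Then $B^T(A^T)^jY=0$ for all $j$, so $Y=0$. The right inverse $\mathcal T_\Sigma^\dagger=\mathcal T_\Sigma^*(\mathcal T_\Sigma\mathcal T_\Sigma^*)^{-1}$ is therefore rational in $\Sigma$ and defined for all real $\Sigma$.

For $s\in[0,1]$, let $\Sigma_s,F_s,D_s,\bar V_s,\bar U_s$ interpolate linearly between the two solutions. Set
\[
(V_s,U_s)=(\bar V_s,\bar U_s)+\mathcal T_{\Sigma_s}^\dagger\big(F_sD_s-\mathcal T_{\Sigma_s}(\bar V_s,\bar U_s)\big).
\]
This is a continuous rational path of solutions of \eqref{syl}, and the correction vanishes at $s=0$ and $s=1$. Some maximal minor of $[V_s\ \ B\ \ F_s]$ is nonzero at $s=1$, hence at all but finitely many $s$. For those $s$, choose $W_s$ with
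\[
W_s^T[V_s\ \ B\ \ F_s]=[I\ \ \Bh\ \ 0].
\]
As $s\to0$, we have $V_s\to\Vh$ and $W_s^TAV_s=\Sigma_s+\Bh U_s\to\Ah$. By \eqref{out}, the projections by $(V_s,W_s)$ converge to $\hat H$. Applying this to the minimizer of Theorem~\ref{th1}(a) gives $e_n^{PG}=e_n$. \qed

\subsection*{Proof of part (b)}
For a projection, $W^T$ annihilates $\mathcal R=[B-V\Bh\ \ \ AV-V\Ah]$. Hence
\begin{equation}\label{rk}
\rank\mathcal R\le d:=N-n.
\end{equation}
We construct a system for which every optimal ROM violates \eqref{rk}.

By an \emph{exponential space} of dimension $a$ we mean the real solution space of $q(d/dt)f=0$, where $q$ has degree $a$ and only real roots. By Rolle's theorem, a nonzero element has at most $a-1$ real zeros, counted with multiplicity. The next lemma is the standard sign-change argument for Chebyshev systems.

\begin{lemma}\label{cheb}
Let $\rho$ lie in an exponential space of dimension $a$. Suppose that $\int\rho\psi\,dt+u\psi(0)+v\psi(\tau)=0$ for all $\psi$ in an exponential space $\mathcal E$. If $\dim\mathcal E\ge a+2$, then $\rho=0$ and $u=v=0$. If $u=v=0$ and $\dim\mathcal E\ge a$, then $\rho=0$.
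\end{lemma}
\begin{proof}
Suppose that $\rho\ne0$. It changes sign at $s\le a-1$ points of $(0,\tau)$. In the first case, take an exponential subspace of $\mathcal E$ of dimension $s+3$, and a nonzero $\psi$ in it that vanishes at these points and at $0$ and $\tau$. These zeros are simple and there are no others. So $\rho\psi$ has constant sign, which contradicts the hypothesis. Hence $\rho=0$. Since elements of $\mathcal E$ take arbitrary values at $0$ and $\tau$, also $u=v=0$. In the second case, use dimension $s+1$ and omit the endpoints.
\end{proof}

\emph{Step 1: the system.} By assumption, $m-k+1\le d\le m+k-1$. Assign each state $j$ to an input channel $c(j)\in\{1,\dots,m\}$. Let channel $l$ receive $n_l$ of the first $n$ states and $d_l$ of the last $d$ states, where
\begin{gather*}
n_l\ge1\ \ (l\le k),\qquad d_1=1,\qquad d_l\in\{0,1,2\}\ \ (2\le l\le k),\\
n_l=0,\quad d_l=1\ \ (l>k).
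\end{gather*}
Every $d$ in the stated range can be obtained in this way. Let $A=\diag(\lambda_1,\dots,\lambda_N)$ have distinct negative entries. Let the $j$th row $b_j$ of $B$ be the unit row vector with its $1$ in position $c(j)$. Then $(A,B)$ is controllable and $\rank B=m$. Let $H_\epsilon$ be the system with $C=\diag(I_n,\epsilon I_d)$ and $M_i=0$.

\emph{Step 2: for small $\epsilon>0$, optimal ROMs do not mix the channels.} We have $e_n(H_0)=0$. Also $e_{n-1}(H_0)>0$, because this minimum is attained and the linear kernel of $H_0$ has $n$ independent rows. Since $|e_r(H)-e_r(H')|\le\|H-H'\|_{\mathcal H_{2,\tau}}$ for all $r$, it follows that
\begin{equation}\label{gap}
e_n(H_\epsilon)<e_{n-1}(H_\epsilon)
\end{equation}
for small $\epsilon$. In particular, all optimal ROMs of $H_\epsilon$ are controllable.

Normalize these ROMs by $\Ph=I$. As $\epsilon\to0$, their error with respect to $H_0$ tends to zero. By Lemma~\ref{compact}, every such sequence has a subsequence converging to an exact realization of $H_0$. The pair of such a realization is similar to the subsystem of $(A,B)$ formed by the first $n$ states. Hence, for small $\epsilon$, every optimal pair is similar to one of the form
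\[
\Ah=\diag(\mu_1,\dots,\mu_n),\qquad \Bh\text{ with rows }\beta_i,\qquad(\beta_i)_{c(i)}=1,
\]
with $z=(\mu_i,\beta_i)_{i\le n}$ in any prescribed open ball around $z_0=(\lambda_i,b_i)_{i\le n}$.

Let $\Pi_z$ be the orthogonal projector in $L^2$ onto the span of the functions $e^{\mu_it}\beta_i$. Then $\varphi=f_1+\epsilon^2f_2$, where $f_1$ and $f_2$ are the sums of $\|(I-\Pi_z)e^{\lambda_jt}b_j\|^2$ over $j\le n$ and $j>n$, respectively. For $z=z_0+\delta z$,
\[
f_1=\sum_{i\le n}\big\|(I-\Pi_{z_0})\,e^{\lambda_it}(\delta\mu_i\,t\,b_i+\delta\beta_i)\big\|^2+O(\|\delta z\|^3).
\]
The quadratic part is positive definite, because the $\lambda_i$ are distinct and $(\delta\beta_i)_{c(i)}=0$. So $\varphi$ is strictly convex on a fixed small ball for all small $\epsilon$. Its minimizer $z$ in that ball is therefore unique.

Now reverse the sign of input $l$, and rescale the rows $\beta_i$ by $\pm1$ to restore their normalization. This preserves the ball and $\varphi$, so it fixes $z$. Hence $(\beta_i)_l=0$ whenever $l\ne c(i)$. That is, $\beta_i=b_i$. Fix such an $\epsilon>0$, small enough that $\mu_i\ne\lambda_j$ for $j\ne i$.

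\emph{Step 3: the rank of $\mathcal R$ for $V=\Vh$.} The $l$th column $r_l(t)$ of $R(t)$ is supported on the states of channel $l$. Its entries are the residuals of the functions $e^{\lambda_jt}$, $c(j)=l$, after orthogonal projection onto
\[
\hat{\mathcal E}_l=\operatorname{span}\{e^{\mu_it}:i\le n,\ c(i)=l\}.
\]
The range of $\Bh_\tau^T$ is spanned by the first $k$ unit vectors. By \eqref{defect},
\begin{equation}\label{count}
\rank\mathcal R=(m-k)+\sum_{l\le k}\rank[r_l(0)\ \ r_l(\tau)].
\end{equation}

Fix $l\le k$ with $d_l\ge1$. Let $\mathcal E_l$ be spanned by $\hat{\mathcal E}_l$ and the functions $e^{\lambda_jt}$ with $c(j)=l$. We claim that $\dim\mathcal E_l\ge n_l+2$.

If not, then $d_l=1$ and $\mu_i=\lambda_i$ throughout the channel. Let $\rho=e^{\lambda_jt}-\sum_i\gamma_ie^{\lambda_it}\ne0$ be the residual of its one state $j>n$. Some $\gamma_i$ is nonzero, because real exponentials have positive inner products. The terms of $f_1$ in this channel are nonnegative and vanish at $z$. The other channels do not depend on $\mu_i$. Hence
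\[
0=\partial\varphi/\partial\mu_i=-2\epsilon^2\gamma_i\int\rho(t)\,te^{\lambda_it}dt.
\]
So $\rho$ is orthogonal to $\hat{\mathcal E}_l$ and to $te^{\lambda_it}$. Lemma~\ref{cheb} with $a=n_l+1$ gives $\rho=0$, a contradiction. This proves the claim.

Suppose next that $ur_l(0)+vr_l(\tau)=0$. Choose $\rho\in\hat{\mathcal E}_l$ so that the functional
\[
\psi\mapsto\int\rho\psi\,dt+u\psi(0)+v\psi(\tau)
\]
vanishes on $\hat{\mathcal E}_l$. It also vanishes on the entries of $r_l$, which are orthogonal to $\rho$. It therefore vanishes on $\mathcal E_l$, and Lemma~\ref{cheb} gives $u=v=0$. So each channel $l\le k$ with $d_l\ge1$ contributes $2$ to \eqref{count}. Since $d_1=1$ and $d_l\le2$, we obtain $\rank\mathcal R\ge d+1$. This rank is invariant under similarity of the ROM, so the bound holds for every optimal ROM of $H_\epsilon$.

\emph{Step 4: the gap holds on an open set.} Suppose that LQO systems $H^{(j)}\to H_\epsilon$ satisfy $e_n^{PG}=e_n$. Choose projections $\hat H_j$ of $H^{(j)}$, with trial matrices $V_j$, whose errors are at most $e_n(H^{(j)})+1/j$. They form a minimizing sequence for $H_\epsilon$.

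By \eqref{gap}, they are eventually controllable. A similarity transform of a projection is a projection, so we may assume $\Ph=I$. By Lemma~\ref{compact} and \eqref{gap}, a subsequence converges to an optimal ROM of $H_\epsilon$. Since $C$ is invertible, \eqref{out} gives
\[
V_j=(C^{(j)})^{-1}\Ch_j\to C^{-1}\Ch=\Vh.
\]
Inequality \eqref{rk} passes to the limit, which contradicts Step~3. Hence $e_n^{PG}>e_n$ on a neighborhood of $H_\epsilon$. Stability, controllability and $\rank B=m$ are open conditions. \qed

\subsection*{Proof of part (c)}
Suppose that some controllable pair is not regular. Then $\Pt\xi+Bu+B_\tau v=0$ for some $(\xi,u,v)\ne0$. The function $f=\Xh^T\xi$ solves $q(d/dt)f=0$, where $q$ is the characteristic polynomial of $\Ah$. By controllability, $(f,u,v)\ne0$. After scaling, the data
\[
\omega=\big(q;\ f(0),\dots,f^{(n-1)}(0),u,v\big)
\]
lie in the product $\mathcal O$ of $\mathbb R^n$ with the unit sphere of $\mathbb R^{nm+2m}$. Its dimension is $(m+1)n+2m-1<N$.

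Every $\omega\in\mathcal O$ determines a triple $(f,u,v)\ne0$, and hence a function
\[
\psi_\omega(\lambda)=\int e^{\lambda t}f(t)dt+u+e^{\lambda\tau}v.
\]
This function is smooth in $(\omega,\lambda)$ and entire in $\lambda$. It is not identically zero, being the Laplace transform of a nonzero measure. If $wA=\lambda w$, then multiplying $\Pt\xi+Bu+B_\tau v=0$ by the row vector $w$ gives
\[
h(y;\omega):=b\,\psi_\omega(\lambda)=0,\qquad y=(\lambda,b),\quad b=wB.
\]

The pairs $(A,B)$ with simple spectrum have full measure. They are covered by countably many smooth charts, whose coordinates are normalized left eigenvectors $w_j$ and the points $y_j=(\lambda_j,w_jB)$. Here $y_j\in\mathbb R^{m+1}$ for a real eigenvalue, and $y_j\in\mathbb C^{m+1}$ for one member of each conjugate pair.

The function $h(\cdot\,;\omega)$ is entire, not identically zero, and real for real $y$. So at each zero $y_j$ there is a multi-index $\alpha_j$ with
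\[
\partial_y^{\alpha_j}h(y_j;\omega)=0,\qquad \nabla_y\partial_y^{\alpha_j}h(y_j;\omega)\ne0.
\]
Fix a chart and the multi-indices. Each equation involves only $\omega$ and its own $y_j$, and a complex equation counts as two real ones. These conditions therefore define a submanifold of codimension $N$ in the space of triples $(A,B,\omega)$. Since $\dim\mathcal O<N$, its dimension is less than that of the space of pairs $(A,B)$, so its image in that space is null.

Countably many such images cover all pairs with simple spectrum that admit a controllable nonregular ROM. This proves the first assertion. The others follow from Theorem~\ref{th1}. \qed

\section*{Appendix C}
This appendix proves Theorem~\ref{th3}. Since $\hat T_\tau\succeq0$, the matrix $\Omega$ is positive definite. By \eqref{dJ} and Taylor's theorem,
\begin{equation}\label{taylor}
J(\hat H_+)=J(\hat H)-2\alpha\langle\Gamma,\Omega\Gamma\rangle+O(\alpha^2\|\Gamma\|^2),
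\end{equation}
locally uniformly in the iterate. Controllability is an open condition, so the line search terminates and $J$ strictly decreases. Normalization and \eqref{out} do not increase $J$. If the algorithm stops, Theorem~\ref{th1}(c) applies.

Suppose that it does not stop, and let $z_j$ be the pair of the $j$th iterate. If some iterate has $J<e_{n-1}^2$, then case (ii) of Lemma~\ref{compact} is excluded, so the spectral radii do not tend to infinity. Assume from now on only the latter property. Lemma~\ref{compact}, applied to a subsequence with bounded spectral radii, gives an accumulation point $z_*$ with $\Ph=I$. Then $\delta_j=\varphi(z_j)-\varphi(z_*)$ is positive and decreases to zero. Below, $\Gamma^{(j)}$ denotes $\Gamma$ at $z_j$, and the constants $c_i>0$ are independent of $j$.

For $z_j$ near $z_*$, equation \eqref{taylor} and the openness of controllability bound the accepted $\alpha$ away from zero. Hence
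\begin{equation}\label{c1}
\delta_j-\delta_{j+1}\ge c_1\|\Gamma^{(j)}\|^2.
\end{equation}
It follows that $\Gamma=0$ at $z_*$. By Theorem~\ref{th1}(c), the pair $z_*$ with the outputs \eqref{out} satisfies all four conditions.

It remains to prove that $z_j\to z_*$. We use the argument of \cite{AMA}. Steps taken near $z_*$ are small, since $\Gamma$ vanishes there. The normalization map is smooth near $z_*$ and fixes $z_j$. Therefore
\begin{equation}\label{c2}
\|z_{j+1}-z_j\|\le c_2\|\Gamma^{(j)}\|.
\end{equation}
The proof of Theorem~\ref{th1}(c) shows that the linear map
\[
(G_A,G_B)\mapsto(\Gamma_0,\ \Gamma_\tau,\ G_A\Ah^T-\Ah^TG_A+G_B\Bh^T)
\]
is injective at $z_*$. It is thus uniformly bounded below near $z_*$. Since $\nabla\varphi=2(G_A,G_B)$, equation \eqref{sim} gives
\begin{equation}\label{c3}
\|\nabla\varphi(z_j)\|\le c_3\|\Gamma^{(j)}\|.
\end{equation}

The \L ojasiewicz inequality for real analytic functions (see \cite{AMA}) provides $\gamma\in(0,1)$ such that $|\varphi(z)-\varphi(z_*)|^\gamma\le c_4\|\nabla\varphi(z)\|$ near $z_*$. Combine it with \eqref{c1}--\eqref{c3} and the concavity of $\delta^{1-\gamma}$. For $z_j$ in a small ball around $z_*$, this gives
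\[
\delta_j^{1-\gamma}-\delta_{j+1}^{1-\gamma}\ge(1-\gamma)\delta_j^{-\gamma}(\delta_j-\delta_{j+1})\ge c_5\|z_{j+1}-z_j\|.
\]
Choose $j_0$ so that $\|z_{j_0}-z_*\|+\delta_{j_0}^{1-\gamma}/c_5$ is smaller than the radius of this ball. By induction and summation, all later iterates stay in the ball, and their path has finite length. Hence $z_j\to z_*$. The output matrices converge by \eqref{out}. \qed

\end{document}
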